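# Semi-Strongly Solving Hex: Almost Every Tie-Breaking Rule Certifies $3^{N-O(\sqrt N)}$ Positions and Is PSPACE-Hard to Follow

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-strong solution supplies exact values and canonical moves on the region $R$ reached when one player follows a canonical optimal policy and the other is unrestricted. On a uniform tree, $|R|$ is about the square root of the number of positions, however ties are broken. We ask what a *typical* tie-breaking rule does in a real game with transpositions, and answer the question for Hex with win/loss utility on $N=n^2$ cells. For all but an $e^{-\Omega(\sqrt n)}$ fraction of position-dependent rules, $R$ contains $3^{N-O(n)}$ of the at most $3^N$ positions. For these rules, the canonical moves on $R$ also yield, in polynomial time, the value of every position on a board of side $\Theta(\sqrt n)$. Semi-strong solving from the empty board is therefore PSPACE-hard under Turing reductions for almost every sequence of rules. Both results extend to suitably hashed rules with polynomial-size keys. On the $n\times(n+2)$ board, which a pairing strategy solves weakly, the values on $R$ and access to the rule already suffice for hardness. In contrast, a simple local rule keeps $|R|\le(3-\varepsilon)^N$ on large boards, for an absolute $\varepsilon>0$.

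## 1 Introduction

A game can be solved to several standards. A weak solution secures the value of the initial position, and a strong solution evaluates every reachable position [Allis 1994]. Takizawa [2026] proposed *semi-strong solving* as an intermediate standard. An optimal agent plays the canonical optimal move chosen by a fixed tie-breaking rule, and a free agent plays anything. The solution must cover the resulting certified region $R$, for both assignments of the two roles.

On a uniform tree, the rule has no effect on the size of $R$. With transpositions it does, and Takizawa leaves the extent of this dependence open. The framework admits any deterministic position-dependent rule, so we ask about the typical one. *Does a typical rule leave semi-strong solving easier than strong solving?*

For Hex, we show that it leaves neither the exponential growth rate nor the complexity class improved. No efficient winning strategy is known for large square boards, and our proofs do not need one. The free agent first manufactures cells whose colors cannot matter. A move in such a cell is a pass, after which all replies of the winning agent are tied. Different sequences of passes reach different positions and receive unrelated replies. By choosing among these sequences, the free agent decides where the optimal agent's stones go.

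**An Informal Comparison.** Table 1 compares position counts on large boards with $n$ rows and $N$ cells.

*Table 1. Position counts for Hex with win/loss utility.*

| Notion | Board | Positions |
|---|---|---|
| Weak, by the classical pairing | $n\times(n+1)$ | at most $3^{N/2}N^{O(1)}$ |
| Semi-strong, one local rule (Theorem 10) | $n\times n$ to $n\times(n+2)$ | at most $(3-\varepsilon)^N$ |
| Semi-strong, almost every rule (Theorem 7) | $n\times n$ to $n\times(n+2)$ | at least $3^{N-O(n)}$ |
| Strong | any | at most $3^N$ |

**Contributions.** We determine the exponential growth rate of the certified region of Hex for almost every rule. We reduce strong solving of a smaller board to queries inside that region. Both arguments tolerate limited independence, as well as rules that always finish short wins. Finally, we give an explicit rule whose region is exponentially smaller than the typical one.

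## 2 Preliminaries and Definitions

This section fixes the game, the certified region, and the meaning of a typical rule. Throughout, $n$ is sufficiently large, implied constants are absolute, and $g=\lceil\sqrt n\rceil$.

### 2.1 Game Model

The board has $n$ rows and $n'\in\{n,n+1,n+2\}$ columns, and $N=nn'$. Cell $(i,j)$ is adjacent to $(i,j\pm1)$, $(i\pm1,j)$, $(i+1,j-1)$ and $(i-1,j+1)$. A *rhombus* is the product of an interval of rows and an interval of columns.

Black moves first, and the players alternately place a stone on a free cell. A *chain* is a path of Black stones from row $1$ to row $n$, or a path of White stones from column $1$ to column $n'$. Play stops when a chain appears, and its owner wins. We use two classical facts [Gardner 1959; Gale 1979].

- **(H1)** Every full coloring of a board has a chain for exactly one player.
- **(H2)** Black wins the square board moving first (Nash). On the $n\times(n+1)$ board, a pairing strategy wins for Black even moving second (Shannon).

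In particular, Black wins the $n\times(n+2)$ board moving second, even if White is given the whole last column.

A *configuration* is any partial coloring, with no condition on the numbers of stones. It is **safe** if Black wins when White moves next. By (H1), continuing play until the board is full does not change the winner, and the winner is a monotone function of the full coloring. It follows in the standard way that an extra stone never hurts its owner and that allowing passes changes no outcome.

A set $D$ of cells is **dead** if, with the stones outside $D$ fixed, the winner of a full coloring never depends on the colors in $D$. The following facts belong to the standard analysis of dead cells [Hayward and van Rijswijck 2006; Björnsson et al. 2007].

**Lemma 1 (Ties and dead cells).**

(a) At a non-terminal safe position, every legal move is optimal, whichever player is to move.

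(b) The states of the cells in a dead set do not affect safety. Hence, if a dead cell is a winning move for Black, the position is safe.

(c) The following sets are dead:

1. any set of cells $(i,1)$ for which $(i-1,1)$ and $(i+1,1)$ are White stones outside the set;
2. the interior of a rhombus whose boundary is Black;
3. a single cell with six neighbors, four consecutive ones of which are Black.

*Proof.* For (a), every White move loses by definition, and every Black move preserves safety. For (b), a move in a dead set is a pass.

For (c), by (H1) it suffices to show that any White chain can be replaced by one avoiding the set. Take a shortest White chain.

In case 1, only its first cell lies in column $1$. If that cell is a member $(i,1)$ of the set, the second cell is $(i,2)$ or $(i-1,2)$. We can then replace the first cell by $(i+1,1)$ or $(i-1,1)$, respectively.

In case 2, the chain cannot cross the boundary. In case 3, a shortest chain through the cell would use two non-adjacent White neighbors, but the only two candidates are adjacent. ∎

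### 2.2 The Certified Region and Generic Rules

We follow Takizawa [2026]. At each non-terminal position, a *tie-breaking rule* selects a member of every nonempty set of legal moves. The *canonical move* $m^\star(p)$ is its selection from the optimal moves at $p$.

Let $R_{\rm first}$ be the set of positions reachable from the empty board when Black always plays $m^\star$ and White plays freely. Define $R_{\rm second}$ with the roles exchanged, and let $R=R_{\rm first}\cup R_{\rm second}$. A semi-strong solution gives the values on $R$ and the canonical moves at the optimal agent's turns.

Fix an integer $d$ with $1\le d\le n/20$. A position is **distant** if at least $d$ rows contain no Black stone. From such a position, Black needs at least $d$ further moves to finish.

**Definition 2 (Generic rule).** A random rule is *generic with horizon $d$* if, at any $n^7$ or fewer distinct non-terminal distant positions, the canonical moves are independent and each is uniform among the optimal moves.

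The rule is drawn once and is deterministic thereafter. A uniformly chosen rule is generic with $d=1$, so statements about generic rules apply to almost all rules. Nothing is required at positions that are not distant. For example, Black may take a fastest win whenever one needs fewer than $d$ moves.

**Remark on hashed rules.** Generic rules can have polynomial-size keys and polynomial-time evaluation, by standard polynomial hashing [Wegman and Carter 1981]. For each prime $\ell\le N$, evaluate a random polynomial of degree below $n^7$ over $\mathbb F_{\ell^{2N}}$ at an encoding of the position. The resulting digits and the Chinese remainder theorem give $n^7$-wise independent uniform residues modulo $N!$. Interpret each residue as a priority order on the cells.

## 3 Methods

This section shows how the free agent takes control of the optimal agent's moves. We treat two settings together.

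- **Setting I.** Black is the optimal agent, on any of the three boards. The region is $R_{\rm first}$.
- **Setting II.** White is the optimal agent, and $n'=n+2$. The region is $R_{\rm second}$.

### 3.1 Relationship to Existing Results

Takizawa's size bounds, like those of Knuth and Moore [1975], concern trees. Takizawa's measurements for Othello and Connect Four each use a single policy. Campbell [2004] bounds the lengths of winning paths and plays in Hex, rather than the number of positions a policy reaches.

We use the theorem of Reisch [1981] that deciding the winner of a given Hex position on a square board is PSPACE-complete. It does not show that hard positions arise against an optimal opponent. Bodwin and Grossman [2020] prove that finding a winning move can be PSPACE-hard even when strategy stealing guarantees one. There the instance is encoded in the definition of the game. Here there is only one game per board size, so the instance must be built during play.

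We know of no earlier size or hardness result for the certified region of Hex. Besides dead-cell analysis, we use second-moment path counting, as in oriented percolation [Cox and Durrett 1983].

### 3.2 Steering the Optimal Agent

To *inspect* a position is to ask for its canonical move. Our procedures are deterministic and run in polynomial time. Each inspects $O(n^6)$ positions in total, all distinct, distant, and in the region. The probability of any transcript is therefore the same as under full independence, and we may treat each inspection as a fresh uniform choice among the optimal moves.

A set $D$ of free cells is **spare** if coloring all of it White gives a safe configuration. Adding White stones in $D$ and Black stones anywhere then preserves safety, and the rest of $D$ remains spare. A dead set of free cells in a safe position is spare.

**Lemma 3 (Steering).** Let the rule be generic. Let $p$ be a position of the region with the free agent to move, and suppose that no extension of $p$ has been inspected. Let $D,E$ be disjoint sets of free cells such that:

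- $D$ is spare and $|D|\ge80g$;
- $|E|\ge N/2$;
- some $d$ rows contain neither a Black stone nor a cell of $E$.

With $O(n^4)$ inspections and failure probability $e^{-\Omega(\sqrt n)}$, we can do the following.

(a) Find $g^5$ distinct positions of the region, each adding to $p$ five White stones in $D$ and five Black stones in $E$.

(b) Given distinct free cells $w,b\notin D\cup E$, extend one of these positions within the region by a White stone on $w$ and a Black stone on $b$. Here $b$ must avoid the $d$ rows, and in Setting I the set $D\cup\{w\}$ must be spare.

*Proof.* Put $(P,Z)=(D,E)$ in Setting I and $(P,Z)=(E,D)$ in Setting II. Choose disjoint sets $P_1,\dots,P_5\subseteq P$, each of size at least $|P|/6$.

Initially retain only $p$. In round $i$, try every move of $P_i$ from every retained position and inspect the result. For each retained position, keep $g$ continuations whose reply lies in $Z$.

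The inspected positions have different sets of free-agent stones. They are safe and distant, hence non-terminal. By Lemma 1(a), their replies are independent and uniform over all free cells. The expected number of suitable continuations of one retained position is at least
$$\frac{|P|}{6}\cdot\frac{|Z|-4}{N}\ge 6g .$$
By the Chernoff bound, there are fewer than $g$ with probability at most $e^{-g}$. A union bound over $O(g^4)$ positions proves (a).

For (b), the free agent plays its own target cell in each of the $g^5$ positions. The results are again distinct, safe, and distant. The probability that no reply is the other target cell is at most $(1-1/N)^{g^5}=e^{-\Omega(\sqrt n)}$. ∎

Every output has more stones than the positions inspected to obtain it, so the lemma can be applied repeatedly. Each use of (b) adds six stones of each color.

### 3.3 Obtaining the First Spare Cells

Steering needs an initial supply of spare cells. In Setting I, we must obtain them without knowing how Black plays.

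**Lemma 4 (Opening).** For a generic rule in either setting, except with probability $e^{-\Omega(\sqrt n)}$, one line of play reaches a position with the free agent to move such that:

- there are $O(\sqrt n)$ stones, and all White stones lie in column $1$;
- there is a spare set $D_0$ of at least $500g$ cells, lying in column $1$ or $n'$ and in rows at most $n/3$.

*Proof.* In Setting II, take the empty board and choose $D_0$ in the last column, using (H2).

In Setting I, Black wins every position of the region. Choose $\lfloor n/15\rfloor$ disjoint *sites*, each consisting of five consecutive cells of column $1$ in rows at most $n/3$. After Black's first move, White repeats the following $L=1000g$ times.

1. Take the middle cell of an empty site. After Black's reply, the two cells on at least one side of it are still free.
2. Take the outer of those two cells, and *mark* the inner one. Black replies again.

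Each repetition touches at most three sites, so an empty site is always available. There are $O(\sqrt n)$ stones throughout, so all positions are distant and non-terminal. The marked cells form a dead set by Lemma 1(c).

Consider one of Black's $2L$ replies. If no marked cell is a winning move, Black does not take one. If some marked cell is a winning move, the position is safe by Lemma 1(b), and the reply is uniform over at least $N/2$ cells. In either case, the conditional probability of taking a marked cell is at most $2L/N$.

Black therefore takes $L/2$ or more marked cells with probability at most $2^{2L}(2L/N)^{L/2}=e^{-\Omega(\sqrt n)}$. The final position is safe, so the free marked cells form the required spare set. ∎

### 3.4 Building a Frame

We next give Black a secure connection that it has not yet completed. After the opening, fix the following parts of the board.

- The **gap rows** $\Sigma$ are $d$ even-numbered rows, numbered at most $n/4$, that contain no Black stone.
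- The **band** consists of empty rows $r,\dots,r+M+1$ strictly between $n/3$ and $2n/3$, where $M=\lfloor c\sqrt n\rfloor$. It exists for a small absolute constant $c\in(0,1]$, because there are only $O(\sqrt n)$ stones.
- The **enclosure** is a $10g\times10g$ rhombus in rows beyond $2n/3$ and columns $2,\dots,10g+1$. Its interior, the **pool**, has at least $90n$ cells.

Let $u=\lfloor n/3\rfloor$ and $v=\lfloor n/2\rfloor$. A cell is **reserved** if it lies in a gap row, the band, the enclosure, or one of the columns $1,v,v+1,n'$. At most $N/20+o(N)$ cells are reserved.

A Black column $j$ can cross a row $\sigma$ by a **bridge**. We leave the two cells $(\sigma,j)$ and $(\sigma,j+1)$ free and add a Black stone on $(\sigma-1,j+1)$. Either free cell then joins the two parts of the column, so Black can hold the bridge by answering one cell with the other.

The **spine** is column $u$, colored Black, with bridges across the rows of $\Sigma$ and across row $r+1$. Call the two cells of the latter bridge $y$ and $y'$. If the spine is present and its bridges are free, the set of all other free cells is spare.

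**Proposition 5 (Frame).** For a generic rule in either setting, except with probability $e^{-\Omega(\sqrt n)}$, we can use $O(n^5)$ inspections to find positions $p^*,p_1,\dots,p_n$ of the region, with the free agent to move, such that:

1. $p^*$ has $O(n)$ stones and contains the spine. It has no other stone in the band and no Black stone in a gap row.
2. The White stones of $p^*$ lie in the pool or in columns $1,n'$, and at least $70n$ pool cells are free.
3. The $p_t$ are distinct. Each adds to $p^*$ five White stones in the pool and five Black stones on unreserved cells.

*Proof.* Start from Lemma 4. In every use of Lemma 3, let $E$ consist of the free unreserved cells other than the target. There are always $O(n)$ stones, so $|E|\ge N/2$. Targets that are already Black are skipped.

First use Lemma 3(b) to make the boundary of the enclosure Black, taking $D$ and $w$ from $D_0$. There are fewer than $40g$ targets, so at most $240g$ cells of $D_0$ are consumed. By Lemma 1(c), the free pool cells are now spare.

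Next place the at most $2n$ stones of the spine, taking $D$ and $w$ from the pool. This consumes at most $12n$ pool cells and gives $p^*$.

Finally, apply Lemma 3(a) and keep $n$ of its outputs. A union bound over the $O(n)$ applications completes the proof. ∎

Let $U$ be the set of at most $10n$ cells on which some $p_t$ differs from $p^*$. Continuations of different $p_t$ that add no stone in $U$ never meet, and none has been inspected. They give us $n$ separate attempts at any later task.

## 4 Results

### 4.1 The Size of the Certified Region

Work in Setting I, and condition on a successful transcript of Proposition 5. Let $S$ be the set of free cells of $p^*$ outside $U$, the gap rows, and $\{y,y'\}$. Put $k=\lfloor|S|/3\rfloor$. Then $|S|\ge N-dn'-O(n)$ and $k\ge N/4$.

A *pattern* is a pair $(B,W)$ of disjoint $k$-subsets of $S$. For a fixed pattern, let $Z_t$ count the plays from $p_t$ in which White takes the cells of $W$ in some order and Black's canonical replies are exactly the cells of $B$.

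**Lemma 6 (Second moment).** For every pattern and every $t$, we have $\mathbb E Z_t>0$ and $\mathbb E Z_t^2\le13(\mathbb E Z_t)^2$.

*Proof sketch; full proof in Appendix A.* All moves tie along these plays. Two candidate plays are correlated only where they share a position. We bound the total contribution of such meetings by counting common initial sets of two random orders. ∎

**Theorem 7 (Typical size).** On each of the three boards, a generic rule with horizon $d$ satisfies
$$|R|\ge|R_{\rm first}|\ge3^{N-O(dn)}$$
with probability $1-e^{-\Omega(\sqrt n)}$. In particular, all but an $e^{-\Omega(\sqrt n)}$ fraction of all rules have $|R|\ge3^{N-O(n)}$.

*Proof.* Fix a pattern and put $\lambda_t=\mathbb EZ_t/\mathbb EZ_t^2$. Lemma 6 gives
$$\mathbb E(1-\lambda_tZ_t)^2=1-\frac{(\mathbb EZ_t)^2}{\mathbb EZ_t^2}\le\frac{12}{13}.$$

Different $Z_t$ depend on disjoint sets of positions. When $\prod_t(1-\lambda_tZ_t)^2$ is expanded into products of indicators of plays, each term involves at most $2kn$ positions. Together with the conditioned transcript, this is fewer than $n^7$. The expectation therefore factors, and
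$$\Pr[Z_1=\dots=Z_n=0]\le\mathbb E\prod_{t=1}^n(1-\lambda_tZ_t)^2\le(12/13)^n .$$

By Markov's inequality, with probability at least $1-2(12/13)^n$, at least half of all patterns occur on $S$ in positions of $R_{\rm first}$. Different patterns give different positions. The number of patterns is
$$\frac{|S|!}{k!\,k!\,(|S|-2k)!}=\Theta\!\left(3^{|S|}/|S|\right),$$
which proves the bound. ∎

### 4.2 Recovering a Strong Solution

The frame also lets the free agent build a prescribed position and read off its value.

**Theorem 8 (Strong solving by semi-strong queries).** There are an absolute constant $c>0$ and deterministic polynomial-time algorithms with the following property. For a generic rule, with probability $1-e^{-\Omega(\sqrt n)}$, each algorithm correctly finds the winner of **every** $m\times m$ Hex configuration with $m\le c\sqrt n$, for either player to move.

(a) On each of the three boards, the first algorithm uses only canonical-move queries at Black's turns in $R_{\rm first}$.

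(b) On the $n\times(n+2)$ board, the second uses only evaluations of the tie-breaking rule and one value query in $R_{\rm second}$.

*Proof.* By transposing the input and exchanging colors if necessary, it suffices to decide whether Black wins a configuration $Q$ moving first. Apply Proposition 5 in Setting I for (a), and in Setting II for (b). From each $p_t$, make the following attempt.

*Construction.* The *block* is the rhombus with rows $r+1,\dots,r+m$ and columns $v,\dots,v+m-1$. Place:

- the stones of $Q$ in the block;
- Black stones in rows $r$ and $r+m+1$, along the columns of the block;
- Black stones in column $v$ joining these two segments to rows $1$ and $n$, with bridges across the gap rows;
- White stones in columns $v-1$ and $v+m$, along the rows of the block;
- White stones on all of row $r+1$ outside the block, except $y$ and $y'$.

There are at most $4n$ targets, and none lies in $U$. Each is free or already has its intended color.

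Place them one at a time by Lemma 3(b). Draw $D$ from the free pool cells outside $U$, and $E$ from the free unreserved cells outside $U$. Pair each Black target with a further such pool cell, and each White target with a further such unreserved cell. At most $24n$ pool cells are consumed. The bridges of the spine stay free and the gap rows receive no Black stone, so the hypotheses of the lemma hold throughout.

Finally, put a White stone on $y$. In Setting I, White simply plays it. In Setting II, use Lemma 3(b) with $w=y$, which is permitted there even if $y$ is not spare. Call the resulting position $q$. It has Black to move. It is non-terminal, since it is distant and the spine can still be completed. Call a free cell *idle* if it lies outside the block and differs from $y'$.

*Claim. If Black wins $Q$ moving first, then $q$ is safe. Otherwise, every idle move at $q$ loses.*

For the first statement, let White move at $q$. Black holds all bridges in the gap rows by pairing, and then needs only to take $y'$ or to cross the block. White's first move outside those bridges must be $y'$, since otherwise Black takes it. Black then moves first in the block and crosses it.

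For the second statement, White answers an idle move with $y'$ and crosses the block as second player. Row $r+1$ and the two White column segments extend this crossing to a chain. This proves the claim.

*Reading the answer in (a).* Inspect $q$. Black wins every position of $R_{\rm first}$, so an idle canonical move proves that Black wins $Q$. Conversely, if Black wins $Q$, the canonical move is uniform by Lemma 1(a), and it is idle with probability $1-o(1)$. The algorithm reports a Black win exactly when some attempt ends with an idle move.

*Reading the answer in (b).* Every inspected position was safe with White to move. Its canonical move is therefore obtained by applying the rule to the set of all legal moves. In the first completed attempt, let Black make an idle move at $q$, and query the value of the resulting position of $R_{\rm second}$. By the claim, Black wins it exactly when Black wins $Q$ moving first.

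*Failure probability.* Say that an attempt fails if steering fails or, in (a), if Black wins $Q$ but the last move is not idle. For fixed $Q$, each attempt fails with conditional probability at most $1/4$. The algorithm is correct unless all $n$ attempts fail. There are at most $2\cdot3^n$ inputs, because $m^2\le n$. Given the frame, the probability of an error on any input is thus at most $2(3/4)^n$. ∎

**Corollary 9 (Hardness from the empty board).** Draw a generic rule for each board size. With probability one, the following are PSPACE-hard under polynomial-time Turing reductions:

1. every oracle that returns the canonical moves at Black's turns in $R_{\rm first}$ on square boards;
2. every oracle that evaluates the rule and returns the values on $R_{\rm second}$ on $n\times(n+2)$ boards.

Move and value queries outside these regions may be answered arbitrarily.

*Proof.* The failure probabilities in Theorem 8 are summable. By the Borel–Cantelli lemma, almost surely its conclusion holds for all large $n$. Given a position of side $m$, apply it with a sufficiently large $n=O(m^2)$ and use Reisch's theorem. ∎

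### 4.3 A Rule with an Exponential Saving

The growth rate in Theorem 7 is not forced by the game. The next rule applies the domination and capture principles used in Hex solvers [Hayward and van Rijswijck 2006; Björnsson et al. 2007].

A *triangle* is a set of three mutually adjacent cells. Call a free cell **clumsy** for the player to move if:

- it has six neighbors, none occupied by the opponent; and
- taking it would complete at least two triangles of the mover's color.

**Theorem 10 (A local rule).** On each of the three boards, any rule that selects a non-clumsy move whenever one is offered satisfies
$$|R|\le2\cdot3^N\left(1-3^{-36}\right)^{\lfloor n/6\rfloor^2}.$$
For large $n$, this is at most $(3-\varepsilon)^N$ with an absolute constant $\varepsilon>0$.

*Proof.* We first show that every non-terminal position $p$ has a non-clumsy optimal move. The argument is symmetric in the colors, so let Black be the mover.

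Some free cell is not clumsy. Otherwise, no free cell would lie on the border or touch a White stone. Coloring all free cells White would then create no White chain, and by (H1) Black would already have a chain. This settles the cases in which Black is losing or $p$ is safe, since all moves then tie.

Now suppose that Black is winning, $p$ is not safe, and every winning move is clumsy. By Lemma 1(b), no winning move $x$ is dead. Its six neighbors therefore include either three consecutive Black stones or two opposite pairs of consecutive Black stones. In both cases, it has a free neighbor $\kappa(x)$ such that a Black stone there gives $x$ four consecutive Black neighbors.

Taking $\kappa(x)$ makes $x$ dead, so it is as good as taking both cells. Hence $\kappa(x)$ is also a winning move. The map $\kappa$ on winning moves thus has a cycle $C$, of length at least two.

In any full coloring extending $p$ in which $\kappa(x)$ is Black, we can recolor $x$ Black without changing the winner. Going backwards around the cycle shows that one Black stone in $C$ is as good as all of $C$. The configuration $p$ with all of $C$ Black is safe, because $C$ contains a winning move. Black can follow its winning strategy outside $C$ and secure one cell of $C$ by pairing. So $p$ is safe, a contradiction.

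The optimal agent therefore never makes a clumsy move. Suppose it came to own a whole $6\times6$ rhombus. None of the $16$ inner cells ever had an opposing neighbor, so each completed at most one triangle when it was played. But these cells span $18$ triangles, each completed by the last of its three cells. This is impossible.

For each orientation, one of the $3^{36}$ states is thus excluded on each of $\lfloor n/6\rfloor^2$ disjoint rhombi. ∎

## 5 Discussion

**What the Tie-Breaking Rule Controls.** The rule changes no value, yet Theorems 7 and 10 separate two regions of the same game by a factor $e^{\Omega(N)}$. Hashing the position is a natural way to make tie-breaking reproducible. With enough independence, it lets the opponent choose the agent's moves. Finishing short wins does not prevent this: for any horizon $d=o(n)$, the region still has $3^{N-o(N)}$ positions.

**Scope.** The results are asymptotic, and their constants say nothing about tournament board sizes. Theorem 7 counts positions, as Takizawa's experiments do, and does not bound the size of a compressed file. Fixed total orders on moves are not generic, so the lower bounds do not apply to them. A utility that always rewards faster wins defines a different game and is not covered either.

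**Other Extensions.** We do not know the smallest growth rate of $R$ over all rules, or whether semi-strong solving of Hex is hard for every rule. We also do not know whether values alone are hard on square boards. Our method would need an analogue of Lemma 4 in which the first player gains spare cells without ever giving up the win.

## 6 Conclusions

For Hex with win/loss utility, almost every tie-breaking rule gives a certified region with the same exponential growth rate as the whole state space. Following the canonical policy of such a rule from the empty board is PSPACE-hard, while a local preference among tied moves shrinks the region exponentially. Any exponential saving in position count over strong solving must therefore come from the choice of rule.

## Appendix A. Detailed Proof of Lemma 6

A *candidate play* consists of an order $w_1,\dots,w_k$ of $W$ and an order $b_1,\dots,b_k$ of $B$. Let $q_i$ be $p_t$ with White stones added on $w_1,\dots,w_i$ and Black stones on $b_1,\dots,b_{i-1}$. The candidate is *realized* if $m^\star(q_i)=b_i$ for every $i$.

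Each $q_i$ is safe and distant. Its number $f_i\le N$ of free cells depends only on $i$. A candidate is therefore realized with probability $\mu=\prod_i f_i^{-1}$, and $\mathbb EZ_t=(k!)^2\mu>0$.

For two candidates, let $J=\{i:q_i=q_i'\text{ and }b_i=b_i'\}$. If $q_i=q_i'$ but $b_i\ne b_i'$ for some $i$, they cannot both be realized. Otherwise, both are realized with probability $\mu^2\prod_{i\in J}f_i$. Choosing the two candidates uniformly and independently gives
$$\frac{\mathbb EZ_t^2}{(\mathbb EZ_t)^2}\le\mathbb E\,N^{|J|}\le\sum_{A\subseteq\{1,\dots,k\}}N^{|A|}\Pr[A\subseteq J].\tag{1}$$

The event $A\subseteq J$ implies two independent events.

**The Black orders agree at every index of $A$.** This has probability
$$\frac{(k-|A|)!}{k!}\le(e/k)^{|A|}.$$
The inequality follows from $k!/(k-h)!\ge(k!)^{h/k}\ge(k/e)^h$ for $0\le h\le k$.

**The White orders have the same initial set at every index of $A$.** Suppose that $A\setminus\{k\}$ has $h$ elements and cuts $1,\dots,k$ into intervals of lengths $\ell_0,\dots,\ell_h$. This event then has probability $\ell_0!\cdots\ell_h!/k!$.

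Let $F_h(k)$ be the sum of $\ell_0!\cdots\ell_h!$ over all compositions of $k$ into $h+1$ positive parts. We claim that $F_h(k)\le4^h(k-h)!$. For every $a\ge1$,
$$\sum_{\ell=1}^a\ell!\,(a+1-\ell)!\le4\,a!,$$
because the end terms equal $a!$ and each other term is at most $2(a-1)!$. Starting from $F_0(k)=k!$, induction gives
$$F_h(k)=\sum_{\ell=1}^{k-h}\ell!\,F_{h-1}(k-\ell)\le4^{h-1}\sum_{\ell=1}^{k-h}\ell!\,(k-h+1-\ell)!\le4^h(k-h)!.$$
In particular, $F_h(k)/k!\le(4e/k)^h$.

Now group the sets in (1) by $h=|A\setminus\{k\}|$ and by whether they contain $k$. Since $k\ge N/4$,
$$\frac{\mathbb EZ_t^2}{(\mathbb EZ_t)^2}\le\left(1+\frac{eN}{k}\right)\sum_{h\ge0}\left(\frac{4e^2N}{k^2}\right)^h\le\frac{1+4e}{1-64e^2/N}\le13$$
for all sufficiently large $n$. ∎
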